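\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}
\title{Best-Case Lower Bounds on the Number of Entropies of Contiguous Aggregations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a probability distribution $p$ with $n$ positive entries and a budget $R$, the exact algorithm of Bruno and Vaccaro finds a maximum entropy contiguous aggregation of entropy at most $R$ by tabulating all attainable entropy values. Its table is small only if many aggregations have the same entropy. We determine limits on how often this can happen. For fixed $\varepsilon>0$, large $n$, and $1+\varepsilon\le R\le\log n$, the number of attainable values is superpolynomial in $n$ for \emph{every} such $p$. It is at least $2^{\Omega((nR)^{1/3}/\log n)}$ if $p$ is rational, and at least $2^{\Omega(\sqrt{nR}/\log n)}$ if the entries of $p$ have a common denominator polynomial in $n$. The uniform distribution matches the last bound up to the constant in the exponent. For $R\le1$ there can be as few as $n$ values or fewer.
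\end{abstract}

\section{Introduction}
Let $\cP_n^+$ be the set of probability distributions $p=(p_1,\dots,p_n)$ with positive entries, and let $H$ be the Shannon entropy. We write $\log$ for $\log_2$. Cutting $p$ into segments of consecutive entries and replacing each segment by its sum gives a \emph{contiguous aggregation} of $p$. The set of these aggregations is denoted by $CA(p)$. Bruno and Vaccaro \cite{BV} study the problem
\begin{equation}\label{eq:problem}
\max\{H(q): q\in CA(p),\ H(q)\le R\}.
\end{equation}
Their exact algorithm fills a table. The cell $DP[k,i]$ holds all distinct values not exceeding $R$ of the sum $-\sum_j q_j\log q_j$, taken over the partitions of $p_1,\dots,p_i$ into $k$ segments with masses $q_1,\dots,q_k$. Let $T(p,R)=\sum_{k,i}|DP[k,i]|$ be the size of the table, and let
\[
N(p,R)=\big|\{H(q):q\in CA(p),\ H(q)\le R\}\big|,\qquad N(p)=N(p,\log n).
\]
The last column of the table lists exactly the values counted by $N(p,R)$. Hence $T(p,R)\ge N(p,R)$, even if one deletes all partial solutions that have no feasible completion.

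The algorithm has worst-case complexity $\Theta(2^n)$. This arises when different partitions have different entropies, a case that \cite{BV} describes as unlikely. One may therefore hope for a better analysis on structured inputs. We ask how small the table can be on the \emph{most favorable} input.

\subsection{Our Results}
Fix $\varepsilon>0$ and let $1+\varepsilon\le R\le\log n$. For large $n$ and every $p\in\cP_n^+$, we prove the following.
\begin{itemize}
\item If the entries of $p$ have a common denominator at most $2^b$, then $\log N(p,R)=\Omega\big(\sqrt{nR/(b\log n)}\big)$ (Theorem~\ref{th:bits}). For $b=O(\log n)$ this is tight: the uniform distribution has $\log T=O(\sqrt{nR}/\log n)$ (Theorem~\ref{th:uniform}).
\item If $p$ is rational, with no bound on the denominators, then $\log N(p,R)=\Omega\big((nR)^{1/3}/\log n\big)$ (Theorem~\ref{th:rational}).
\item If $p$ is real, then $N(p,R)$ exceeds every fixed power of $n$, uniformly in $p$ and $R$ (Theorem~\ref{th:real}).
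\end{itemize}
Thus, in this range of budgets, the table is superpolynomial on every family of inputs with positive entries. The bounds apply to any algorithm that lists the attainable values. They are not lower bounds for arbitrary algorithms solving (\ref{eq:problem}).

The main step is Lemma~\ref{lem:rank}. For any $L$ rational cut points, it shows that the entropy losses caused by merging two adjacent segments span a space of dimension $\Omega(\sqrt L/\log L)$ over $\mathbb Q$.

\section{Motivations and Related Work}
Cicalese and Vaccaro \cite{CV} solved in polynomial time the version of (\ref{eq:problem}) that constrains the number of segments instead of the entropy. Ebrahimi, Chen and Khisti \cite{ECK} studied an entropy budget without contiguity. They showed that the mutual information between a source and its encoding can reach the budget exactly when the budget is the entropy of a function of the source. This is another reason to study the set of attainable entropies.

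The closest work is by Moon and Rosenberg \cite{MR}. They count the values of the Shannon diversity index over the integer partitions of $n$. In our notation this is $N(u_n)$, where $u_n$ is the uniform distribution. They show that it grows faster than every polynomial, and the number of partitions of $n$ into primes is a known lower bound (OEIS A383683). Theorem~\ref{th:uniform} shows that this bound is asymptotically exact on the logarithmic scale. For the Gini--Simpson index the corresponding count is only quadratic \cite{MR}, so our results cannot follow from concavity alone. We know of no earlier bound valid for all $p\in\cP_n^+$ beyond the trivial $N(p)\ge n$.

The proof of Lemma~\ref{lem:rank} borrows several ideas. Its quadratic-form argument is modeled on Deza's bound for equidistant codes \cite{Deza}. As we recall it, a similar use of nested residue classes and a logarithmic kernel appears in the 2026 work on the Erd\H{o}s--Tur\'an problem about prime factors of pairwise sums (Erd\H{o}s Problem 126). Lemma~\ref{lem:arcs} is an instance of circular split decomposition \cite{BD}. The difficulty specific to entropy is that a linear relation among entropy losses controls logarithms of segment masses only up to an unknown matrix of divided differences. Most of Section~\ref{sec:rational} is devoted to this term. Theorem~\ref{th:real} uses a point-counting theorem of Habegger and Pila \cite{HP}.

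\section{From Entropy Values to Merging Losses}
We first remove the budget. Let $h$ be the binary entropy function.

\begin{lemma}\label{lem:budget}
Fix $\varepsilon>0$. Let $n$ be large, $1+\varepsilon\le R\le\log n$, and $p\in\cP_n^+$. Then $p$ has a segment of $\nu=\Omega(nR/\log n)$ entries whose normalization $p'\in\cP_\nu^+$ satisfies $N(p,R)\ge N(p')$.
\end{lemma}
\begin{proof}
Put $t=\lceil\log(en)/(R-1)\rceil$ and $\nu=\lfloor n/t\rfloor$. Since $R-1\ge\varepsilon R/(1+\varepsilon)$, we have $\nu=\Omega(nR/\log n)$. Among $t$ disjoint segments of $\nu$ entries, one has mass $\mu\le1/t$. Merge everything to its left into a mass $\alpha$ and everything to its right into a mass $\beta$, omitting an empty side. Aggregate the segment itself according to any $q'\in CA(p')$. The resulting entropy is
\begin{align*}
H(\alpha,\mu,\beta)+\mu H(q')&\le 1+h(\mu)+\mu\log\nu\\
&\le1+\mu\log(e\nu/\mu)&&\text{(since $h(\mu)\le\mu\log(e/\mu)$)}\\
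&\le1+\log(en)/t\le R&&\text{(since $\mu\le1/t$ and $\nu t\le n$).}
\end{align*}
Distinct values of $H(q')$ give distinct entropies.
\end{proof}

The \emph{cut points} of $p$ are its partial sums. For real numbers $x<y<z$, define the \emph{merging loss}
\[
\Delta(x,y,z)=(z-x)\log(z-x)-(y-x)\log(y-x)-(z-y)\log(z-y)>0 .
\]
This is the entropy lost when the adjacent segments $[x,y]$ and $[y,z]$ are merged. For a finite set $X\subset\mathbb R$, let $d(X)$ be the dimension over $\mathbb Q$ of the span of all $\Delta(x,y,z)$ with $x<y<z$ in $X$. Losses are invariant under translation and homogeneous of degree one. So, if $X$ is rational, we may assume that it consists of nonnegative integers when computing $d(X)$.

Split $p$ into $m$ consecutive blocks. Let $X_s$ be the set of cut points of block $s$, endpoints included. Let $\cE_s$ be the set of values of $-\sum_j q_j\log q_j$ over the partitions of that block into segments. Blocks can be partitioned independently, so
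\begin{equation}\label{eq:sumset}
N(p)\ge|\cE_1+\dots+\cE_m|.
\end{equation}
Every merging loss of $X_s$ belongs to $\cE_s-\cE_s$: compare two partitions with consecutive cuts $x,y,z$ and $x,z$ that otherwise agree.

\begin{lemma}\label{lem:blocks}
If $d(X_s)\ge m$ for $s=1,\dots,m$, then $N(p)\ge2^m$.
\end{lemma}
\begin{proof}
Choose in turn a loss $\delta_s$ of $X_s$ outside the rational span of $\delta_1,\dots,\delta_{s-1}$. The $2^m$ subset sums of the $\delta_s$ are distinct, and a translate of them lies in $\cE_1+\dots+\cE_m$.
\end{proof}

\section{Tight Bounds for Inputs of Bounded Precision}
For a prime $\ell$, let $\ord_\ell(t)$ be the exponent of $\ell$ in the nonzero integer $t$. The logarithms of the primes are linearly independent over $\mathbb Q$. Therefore a merging loss of integer points has a well-defined coefficient on each $\log\ell$.

\begin{theorem}\label{th:bits}
Fix $\varepsilon>0$. Let $n$ be large and $1+\varepsilon\le R\le\log n$. If the entries of $p\in\cP_n^+$ have a common denominator at most $2^b$, then
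\[
\log N(p,R)=\Omega\left(\sqrt{\frac{nR}{b\log n}}\right),
\]
where the implied constant depends only on $\varepsilon$.
\end{theorem}
\begin{proof}
Let $X$ be a set of $L+1\ge3$ integers in $[0,2^b]$, and let $\ell\le L$ be prime. The function $\ord_\ell(x-y)$ is not constant on the pairs of $X$. Indeed, if it were always $j$, then for fixed $x_0\in X$ the $L+1$ integers $(x-x_0)/\ell^j$ would be distinct modulo $\ell$. Hence the function is nonconstant on some triple $x<y<z$.

Among the three differences of this triple, two have the same order $j$, and the third, say $t$, has order $j'>j$. Since $z-x=(y-x)+(z-y)$, the coefficient of $\log\ell$ in $\Delta(x,y,z)$ is $\pm t(j'-j)\ne0$.

Choose $d(X)$ losses that form a basis of the span. Every prime $\ell\le L$ has a nonzero coefficient in one of them. The primes occurring in $\Delta(x,y,z)$ divide $(y-x)(z-y)(z-x)\le2^{3b}$. Thus $\prod_{\ell\le L}\ell\le2^{3b\,d(X)}$, and Chebyshev's estimate gives
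\begin{equation}\label{eq:bits}
d(X)=\Omega(L/b).
\end{equation}

Take $p'$ from Lemma~\ref{lem:budget}. It also has a common denominator at most $2^b$. Let $m=\lfloor c\sqrt{\nu/b}\rfloor$ for a small absolute constant $c>0$. If $m\ge1$, split $p'$ into $m$ blocks of at least $\lfloor\nu/m\rfloor$ entries. By (\ref{eq:bits}), each block has $d(X_s)\ge m$, so $N(p')\ge2^m$. Also $N(p')\ge2$. Hence $\log N(p')\ge\max(1,m)\ge\frac c2\sqrt{\nu/b}$.
\end{proof}

For the matching example we use the formula of Hardy and Ramanujan \cite{HR} for the number $Q(M)$ of partitions of $M$ into primes:
\begin{equation}\label{eq:HR}
\ln Q(M)\sim2\pi\sqrt{M/(3\ln M)}.
\end{equation}

\begin{theorem}\label{th:uniform}
For $1\le R\le\log n$, we have $\log T(u_n,R)=O(\sqrt{nR}/\log n)$. Moreover, $\ln N(u_n)\sim2\pi\sqrt{n/(3\ln n)}$.
\end{theorem}
\begin{proof}
A table entry in column $i$ comes from positive integers $k_j$ with
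\[
\sum_jk_j=i,\qquad \sum_j\frac{k_j}{n}\log\frac n{k_j}\le R .
\]
Its value is determined by $i$ and $\prod_jk_j^{k_j}$. We count these products.

Call a part \emph{small} if $k_j\le n^{4/5}$. There are at most $n^{1/5}$ other parts, which can be chosen in at most $(n+1)^{n^{1/5}}$ ways. Each small part has $\log(n/k_j)\ge\frac15\log n$. So the small parts sum to at most $M=\min(n,5nR/\log n)$.

Let $t_\ell=\sum k_j\ord_\ell(k_j)$, summed over the small parts. The exponents $t_\ell$ with $\ell\le n^{2/5}$ can be chosen in at most $(1+n\log n)^{n^{2/5}}$ ways. A small part has at most one prime factor exceeding $n^{2/5}$, counted with multiplicity. Therefore $\sum_{\ell>n^{2/5}}t_\ell\le M$. Since $\ell$ divides $t_\ell$, these remaining exponents describe a partition into primes of an integer at most $M$.

The table has at most $n^2$ cells, so (\ref{eq:HR}) gives
\[
\ln T(u_n,R)\le(2\pi+o(1))\sqrt{M/(3\ln M)}+O(n^{2/5}\log n).
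\]
This proves the first claim, and $R=\log n$ gives the upper bound in the second. Conversely, distinct partitions of $n$ into primes have distinct products $\prod_jk_j^{k_j}$, so $N(u_n)\ge Q(n)$.
\end{proof}

Theorems~\ref{th:bits} and~\ref{th:uniform} together determine the best case.

\begin{corollary}\label{cor:best}
Fix $\varepsilon>0$ and $\gamma\ge1$, and let $1+\varepsilon\le R\le\log n$. Over all $p\in\cP_n^+$ with a common denominator at most $n^\gamma$, the minima of $\log N(p,R)$ and of $\log T(p,R)$ are both $\Theta(\sqrt{nR}/\log n)$.
\end{corollary}

\section{Rational Inputs of Arbitrary Precision}\label{sec:rational}
When the denominators are large, a single loss may involve all the small primes, and (\ref{eq:bits}) says nothing. We now prove a bound independent of the denominators.

Let $X$ be a set of $L\ge4$ nonnegative integers. The index $v$ ranges over the symbol $\infty$ and the primes dividing some difference of distinct elements of $X$. For $x\ne y$ put
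\[
\lambda_\infty(x,y)=\log|x-y|,\qquad\lambda_\ell(x,y)=-\ord_\ell(x-y)\log\ell .
\]
Then $\sum_v\lambda_v=0$. Define vectors $e_v$, indexed by the triples $x<y<z$ of $X$, by
\[
e_v(x,y,z)=(z-x)\lambda_v(x,z)-(y-x)\lambda_v(x,y)-(z-y)\lambda_v(y,z).
\]
The vector $-e_\ell/\log\ell$ lists the coefficients of $\log\ell$ in the merging losses. These rational vectors form a matrix of rank $d(X)$. Hence
\begin{equation}\label{eq:span}
\sum_ve_v=0,\qquad\dim_{\mathbb R}\operatorname{span}\{e_v\}=d(X).
\end{equation}
We first replace each $\lambda_v$ by a positive semidefinite matrix.

\begin{lemma}\label{lem:arcs}
For each $v$ there are a function $\alpha_v:X\to\mathbb R$ and a positive semidefinite matrix $k_v$ on $X$, with nonnegative entries, such that:
\begin{enumerate}
\item $k_v(x,y)=\alpha_v(x)+\alpha_v(y)-\lambda_v(x,y)$ for $x\ne y$;
\item $\tr k_v\le2\sum_{xy\in\Gamma_v}k_v(x,y)$ for some Hamiltonian cycle $\Gamma_v$ on $X$;
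\item $\xi_v^*k_v\xi_v\ge\frac4{\pi^2}\one^Tk_v\one$ for some $\xi_v\in\mathbb C^X$ whose entries have modulus one and sum zero.
\end{enumerate}
\end{lemma}
\begin{proof}
We claim that, up to an additive constant, $-\lambda_v(x,y)=\sum_{B\ni x,y}w_B$ for $x\neq y$, where $w_B\ge0$ and the sets $B$ are intervals of some linear order on $X$.

For a prime $\ell$, use the residue classes modulo $\ell,\ell^2,\dots$ that contain at least two points, each with weight $\log\ell$. They are intervals when $X$ is sorted by base-$\ell$ digits, starting from the least significant.

For $v=\infty$, let $W=\max X-\min X$. Give the real intervals $[t,t+u]$ the measure $dt\,d\kappa(u)$, where $\kappa$ has density $u^{-2}$ on $(0,W)$ and an atom of mass $1/W$ at $W$. The intervals containing both $x$ and $y$ have measure
\[
\int(u-|x-y|)_+\,d\kappa(u)=\ln\frac W{|x-y|}.
\]
Grouping the intervals by their intersection with $X$, and dividing by $\ln2$, proves the claim.

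Close the linear order into a cycle $\Gamma_v$. The identity
\[
[x,y\in B]=[x,y\in X\setminus B]+\big(\one_B(x)-\tfrac12\big)+\big(\one_B(y)-\tfrac12\big)
\]
lets us replace each $B$ of size greater than $L/2$ by its complement, absorbing the remaining terms into $\alpha_v$. Discard the sets with fewer than two points. What remains are arcs of $\Gamma_v$ with $2\le|B|\le L/2$. The matrix $k_v=\sum_Bw_B\one_B\one_B^T$ is then positive semidefinite, has nonnegative entries, and satisfies 1).

Each arc contains $|B|-1\ge|B|/2$ edges of $\Gamma_v$, which gives 2). For 3), assign $e^{2\pi\mathrm ij/L}$ to the $j$-th point of the cycle. Then
\[
|\one_B^T\xi_v|=\frac{\sin(\pi|B|/L)}{\sin(\pi/L)}\ge\frac2\pi|B|.\qedhere
\]
\end{proof}

Let $K=\sum_vk_v$ and $a_x=\sum_v\alpha_v(x)$. Since $\sum_v\lambda_v=0$,
\begin{equation}\label{eq:K}
K(x,y)=a_x+a_y\ge0\qquad(x\ne y).
\end{equation}
Choose $o\in X$ with $a_o$ minimal. Label the other points $1,\dots,L-1$ in increasing order of $1/(x-o)$, and call these reciprocals $t_1<\dots<t_{L-1}$. The next lemma describes what a relation among the $e_v$ says about the $k_v$.

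\begin{lemma}\label{lem:slopes}
Suppose that $\sum_vc_ve_v=0$. Put $K'=\sum_vc_vk_v$ and
\[
s(i,j)=K'(i,j)-K'(i,o)-K'(j,o)\qquad(1\le i\ne j\le L-1).
\]
If $m$ lies strictly between $i$ and $j$, then
\begin{equation}\label{eq:convex}
s(i,j)=\tau\,s(i,m)+(1-\tau)\,s(m,j),\qquad\tau=\frac{t_m-t_i}{t_j-t_i}\in(0,1).
\end{equation}
\end{lemma}
\begin{proof}
Let $\sigma=\sum_vc_v\lambda_v$ and $\alpha=\sum_vc_v\alpha_v$. The hypothesis says that $(y-x)\sigma(x,y)$ is additive over adjacent intervals. Hence $\sigma(x,y)=(G(x)-G(y))/(x-y)$ for a function $G$ with $G(o)=0$. Write $G_i$ for its value at the point $o+1/t_i$. By part 1) of Lemma~\ref{lem:arcs},
\[
s(i,j)=-2\alpha(o)+G_it_i+G_jt_j-\frac{G_i-G_j}{1/t_i-1/t_j}=-2\alpha(o)+\frac{G_it_i^2-G_jt_j^2}{t_i-t_j}.
\]
Both constants and divided differences satisfy (\ref{eq:convex}).
\end{proof}

We can now prove the main lemma. If $d(X)$ is small, Carath\'eodory's theorem concentrates all the weight on a few indices $v$. Their vectors $\xi_v$ then produce large quadratic forms. We show that this is impossible by splitting each $\xi_v$ into a coarse part, controlled by (\ref{eq:K}), and a fine part, controlled by (\ref{eq:convex}).

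\begin{lemma}\label{lem:rank}
Every set $X$ of $L\ge4$ rational numbers satisfies $d(X)=\Omega(\sqrt L/\log L)$.
\end{lemma}
\begin{proof}
We may assume that $X$ consists of nonnegative integers, and we keep the notation above. Put $D=d(X)+5$ and $A=\sum_x|a_x|$. Let $J\ge2$ be an integer to be fixed at the end in terms of $D$. All implied constants are absolute.

We have $A>0$. Otherwise $k_\infty$ would vanish off the diagonal. Four points $x_1<x_2<x_3<x_4$ would then satisfy $(x_3-x_1)(x_4-x_2)=(x_2-x_1)(x_4-x_3)$, which is false.

By (\ref{eq:K}) and the choice of $o$, we have $a_i\ge|a_o|$ for all $i\neq o$. Hence $\sum_xa_x\ge A-2A/L\ge A/2$. For a symmetric matrix $M$ on $X$, write
\[
\widehat M(i,j)=M(i,j)+M(i,o)+M(j,o).
\]
Then $\widehat K(i,j)=2(a_i+a_j+a_o)\le3(a_i+a_j)$.

\smallskip\noindent\emph{Step 1: cells.}
Give index $i$ the weight $1/L+a_i/A$. These weights sum to at most $2$. Split $1,\dots,L-1$ into intervals from left to right: start a cell at the first unused index, and extend it as long as its weight stays at most $1/J$. Two consecutive cells have total weight greater than $1/J$. So, after adding the cell $\{o\}$, there are at most $4J$ cells. Call a cell \emph{proper} if it has at least two points. A proper cell $C$ satisfies
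\begin{equation}\label{eq:cells}
|C|\le L/J,\qquad a(C):=\sum_{i\in C}a_i\le A/J.
\end{equation}

Measure diameters and distances of proper cells in the coordinates $t_i$. Let $\Pi$ be the set of ordered pairs $(C,C')$ of distinct proper cells with $\diam C\le\diam C'$. For such a pair put
\[
\theta_{CC'}=\frac{\diam C}{\diam C+\dist(C,C')}.
\]
Fix $C$ and one side of it. The $r$-th nearest cell $C'$ on that side with $(C,C')\in\Pi$ has $\dist(C,C')\ge(r-1)\diam C$, so $\theta_{CC'}\le1/r$. Therefore
\begin{equation}\label{eq:theta}
\sum_{(C,C')\in\Pi}\theta_{CC'}=O(J\log J).
\end{equation}

\smallskip\noindent\emph{Step 2: five linear functionals.}
For every cell let $f_C=\one_C-\frac{|C|}L\one$. Define
\begin{align*}
F_1(M)&=\one^TM\one,\qquad F_2(M)=\tr M,\qquad F_3(M)=\sum_{i\ne j}\frac{\widehat M(i,j)}{|i-j|},\qquad F_4(M)=\sum_Cf_C^TMf_C,\\
F_5(M)&=\sum_{C\text{ proper}}\ \sum_{i\ne j\in C}\widehat M(i,j)+\sum_{(C,C')\in\Pi}\frac{\theta_{CC'}}{|C|}\sum_{i\ne i'\in C}\ \sum_{j\in C'}\Big(\widehat M(i,i')+\widehat M(i,j)+\widehat M(i',j)\Big).
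\end{align*}
At $M=K$ they satisfy
\begin{equation}\label{eq:values}
F_1(K)\ge(L-1)A,\quad F_3(K)=O(A\log L),\quad F_4(K)\le2(\tr K+2A),\quad F_5(K)=O\Big(\frac{LA\log J}J\Big).
\end{equation}
The first two estimates follow from (\ref{eq:K}) and the bound on $\widehat K$. For the third, $f_C$ has sum zero, so (\ref{eq:K}) gives
\[
f_C^TKf_C=\sum_xf_C(x)^2\big(K(x,x)-2a_x\big),
\]
and $\sum_Cf_C(x)^2\le2$ for each $x$. For the fourth, (\ref{eq:cells}) bounds the first sum in $F_5(K)$ by $6LA/J$. A pair $(C,C')$ contributes at most
\[
6\theta_{CC'}\big(2|C'|\,a(C)+|C|\,a(C')\big)\le18\,\theta_{CC'}LA/J^2
\]
to the second sum, and (\ref{eq:theta}) applies.

\smallskip\noindent\emph{Step 3: few indices suffice.}
By (\ref{eq:span}), the vectors $(e_v,F_1(k_v),\dots,F_5(k_v))$ span a space of dimension at most $D$. Carath\'eodory's theorem for cones writes their sum as a nonnegative combination of at most $D$ of them. Thus there are weights $c_v\ge0$, at most $D$ of them nonzero, such that $K'=\sum_vc_vk_v$ satisfies
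\begin{equation}\label{eq:same}
\sum_vc_ve_v=0,\qquad F_r(K')=F_r(K)\quad(r=1,\dots,5).
\end{equation}
Let $s$ be as in Lemma~\ref{lem:slopes}. The entries of $K'$ are nonnegative, so $|s(i,j)|\le\widehat{K'}(i,j)$.

\smallskip\noindent\emph{Step 4: the trace.}
Let $\mu_i=\sum_{m\ne i}\widehat{K'}(i,m)/|i-m|$ and $\mu_o=0$, so that $\sum_x\mu_x=F_3(K')$. For $i<m<j$, equation (\ref{eq:convex}) gives $|s(i,j)|\le\widehat{K'}(i,m)+\widehat{K'}(m,j)$. Averaging over the $j-i-1$ choices of $m$ yields
\[
|s(i,j)|\le\mu_i+\mu_j .
\]
This also holds for $j=i+1$, directly from the definition. Likewise $K'(i,o)\le\mu_i$. Hence $K'(x,y)\le2(\mu_x+\mu_y)$ for all distinct $x,y\in X$.

Since $c_vk_v\le K'$ entrywise, part 2) of Lemma~\ref{lem:arcs} gives $c_v\tr k_v\le8F_3(K')$. Summing over the nonzero weights, and using (\ref{eq:values}) and (\ref{eq:same}),
\begin{equation}\label{eq:trace}
\tr K=\tr K'=O(DA\log L).
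\end{equation}

\smallskip\noindent\emph{Step 5: the coarse part.}
Write $\xi_v=\phi_v+\psi_v$, where $\phi_v$ is constant on each cell $C$ and equals there the average $\zeta_C$ of $\xi_v$. We have $|\zeta_C|\le1$ and $\sum_C\zeta_C|C|=0$, so $\phi_v=\sum_C\zeta_Cf_C$. Since $k_v$ is positive semidefinite, Cauchy--Schwarz gives $\phi_v^*k_v\phi_v\le4JF_4(k_v)$. By (\ref{eq:values})--(\ref{eq:trace}),
\begin{equation}\label{eq:coarse}
\sum_vc_v\,\phi_v^*k_v\phi_v\le4JF_4(K')=O(JDA\log L).
\end{equation}

\smallskip\noindent\emph{Step 6: the fine part.}
Fix $v$ and write $\psi=\psi_v$. This vector has entries of modulus at most $2$ and sum zero on each cell. In particular, it vanishes outside the proper cells. Thus
\begin{equation}\label{eq:expand}
c_v\,\psi^*k_v\psi\le\psi^*K'\psi=\sum_i|\psi_i|^2\big(K'(i,i)-2K'(i,o)\big)+\sum_{i\ne j}\overline{\psi_i}\psi_j\,s(i,j).
\end{equation}
The first sum is at most $4\tr K'$. In the second, the terms inside a cell $C$ have total modulus at most $4\sum_{i\ne j\in C}\widehat{K'}(i,j)$.

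Now let $(C,C')\in\Pi$ and $j\in C'$. Since $\psi$ has sum zero on $C$,
\[
\sum_{i\in C}\overline{\psi_i}\,s(i,j)=\frac1{|C|}\sum_{i\ne i'\in C}\overline{\psi_i}\big(s(i,j)-s(i',j)\big).
\]
If $i'$ lies between $i$ and $j$, then (\ref{eq:convex}) gives $s(i,j)-s(i',j)=\tau\big(s(i,i')-s(i',j)\big)$, where
\[
\tau=\frac{|t_i-t_{i'}|}{|t_i-t_{i'}|+|t_{i'}-t_j|}\le\theta_{CC'}.
\]
The other case is symmetric. In both cases,
\[
|s(i,j)-s(i',j)|\le\theta_{CC'}\Big(\widehat{K'}(i,i')+\widehat{K'}(i,j)+\widehat{K'}(i',j)\Big).
\]
Any two distinct proper cells appear in $\Pi$ in at least one order. So the second sum in (\ref{eq:expand}) has modulus at most $8F_5(K')$. Summing over the at most $D$ nonzero weights gives
\begin{equation}\label{eq:fine}
\sum_vc_v\,\psi_v^*k_v\psi_v=O\Big(D^2A\log L+\frac{DLA\log J}J\Big).
\end{equation}

\smallskip\noindent\emph{Step 7: comparison.}
We have
\begin{align*}
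\frac4{\pi^2}(L-1)A&\le\frac4{\pi^2}F_1(K')&&\text{(by (\ref{eq:values}) and (\ref{eq:same}))}\\
&\le\sum_vc_v\,\xi_v^*k_v\xi_v&&\text{(by 3) of Lemma~\ref{lem:arcs})}\\
&\le2\sum_vc_v\big(\phi_v^*k_v\phi_v+\psi_v^*k_v\psi_v\big)&&\text{(since $k_v$ is positive semidefinite).}
\end{align*}
Insert (\ref{eq:coarse}) and (\ref{eq:fine}) and divide by $A$. For an absolute constant $c_0$,
\[
L\le c_0\Big(JD\log L+D^2\log L+\frac{D\log J}J\,L\Big).
\]
Choose $J=\lceil c_1D\log D\rceil$, with the absolute constant $c_1$ so large that $c_0D(\log J)/J\le1/2$. Then $L=O(D^2\log D\log L)$, and hence $D=\Omega(\sqrt L/\log L)$. Finally, losses are positive, so $d(X)\ge1$ and $D\le6d(X)$.
\end{proof}

\begin{theorem}\label{th:rational}
Fix $\varepsilon>0$. Let $n$ be large and $1+\varepsilon\le R\le\log n$. Every rational $p\in\cP_n^+$ satisfies
\[
\log N(p,R)=\Omega\left(\frac{(nR)^{1/3}}{\log n}\right),
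\]
where the implied constant depends only on $\varepsilon$.
\end{theorem}
\begin{proof}
Take $p'$ from Lemma~\ref{lem:budget}. Split it into $m=\lfloor c(\nu/\log^2\nu)^{1/3}\rfloor$ blocks of at least $\lfloor\nu/m\rfloor$ entries. By Lemma~\ref{lem:rank}, each block has $d(X_s)=\Omega(\sqrt{\nu/m}/\log\nu)$. This is at least $m$ if the absolute constant $c>0$ is small enough. Lemma~\ref{lem:blocks} gives $\log N(p,R)\ge m$, and the claim follows from $\Omega(nR/\log n)\le\nu\le n$.
\end{proof}

\section{Real Inputs}
For real cut points, prime factorization is unavailable. We use instead the following special case of a counting theorem. The structure $\mathbb R_{\exp}$, the real field with the exponential function, is o-minimal by Wilkie's theorem \cite{Wilkie}. A rational number has height at most $M$ if its numerator and denominator are at most $M$ in absolute value.

\begin{lemma}[{\cite[Corollary 7.2]{HP}}]\label{lem:HP}
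Let $Z\subset\mathbb R^a\times\mathbb R^l\times\mathbb R$ be definable in $\mathbb R_{\exp}$, with fibers $Z_w\subset\mathbb R^l\times\mathbb R$ for $w\in\mathbb R^a$. There is a constant $c_Z$ with the following property for all $w$ and all $M\ge1$. Suppose that more than $c_ZM$ real numbers $z$ admit a vector $r\in\mathbb Q^l$, with coordinates of height at most $M$, such that $(r,z)\in Z_w$. Then there is a continuous path $t\mapsto(r(t),z(t))$ from $[0,1]$ to $Z_w$ with $r(t)$ semialgebraic and $z(t)$ nonconstant.
\end{lemma}

\begin{theorem}\label{th:real}
For every $\varepsilon>0$ and every positive integer $\kappa$ there is $n_0$ such that $N(p,R)>n^\kappa$ for all $n\ge n_0$, all $p\in\cP_n^+$, and all $R\ge1+\varepsilon$.
\end{theorem}
\begin{proof}
The count is nondecreasing in $R$, and Lemma~\ref{lem:budget} gives $\nu\ge\sqrt n$ for large $n$. Since $\kappa$ is arbitrary, it suffices to prove the assertion for $N(p)$. Suppose that $N(p)\le n^\kappa$, with $n$ large in terms of $\kappa$.

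Split $p$ into $m=\lfloor\sqrt n\rfloor$ blocks of at least $m$ entries. Put $S_0=\{0\}$ and $S_s=\cE_1+\dots+\cE_s$. By (\ref{eq:sumset}), some $s$ satisfies
\[
|S_s|\le(1+\eta)|S_{s-1}|,\qquad\eta=n^{\kappa/m}-1=O(\kappa\log n/\sqrt n).
\]
Write $S=S_{s-1}$ and $\rho(t)=|(S+t)\setminus S|$. The function $\rho$ is subadditive. For $a,a'\in\cE_s$, both $S+a$ and $S+a'$ lie in $S_s$, so $\rho(a-a')\le\eta|S|$. Moreover, $\sum_t|(S+t)\cap S|=|S|^2$. Hence at most $2|S|\le2n^\kappa$ numbers $t$ satisfy $\rho(t)\le|S|/2$.

Let $M=\lfloor n^{1/3}\rfloor$ and $k=3\kappa+1$. For large $n$ we have $kM\eta\le1/2$ and $(M+1)^k>2n^\kappa$. Take any $k$ elements of $\cE_s-\cE_s$. All their combinations with coefficients in $\{0,\dots,M\}$ have $\rho\le|S|/2$, so two of these combinations coincide. The $k$ elements therefore satisfy a nontrivial integer relation with coefficients of absolute value at most $M$.

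Choose a maximal sequence in $\cE_s-\cE_s$ with no such relation, and pad it with zeros to a vector $\delta\in\mathbb R^k$. By maximality, every element of $\cE_s-\cE_s$ equals $r\cdot\delta$ for some $r\in\mathbb Q^k$ with coordinates of height at most $M$.

Let $x_0<x_1<x_2$ be the first three cut points of block $s$, and put $g_j(z)=\Delta(x_0,x_j,z)$ for $j=1,2$. The conditions
\[
x_0<x_1<x_2<z,\qquad g_1(z)=r_1\cdot\delta,\qquad g_2(z)=r_2\cdot\delta
\]
define a family in $\mathbb R_{\exp}$ with parameters $w=(\delta,x_0,x_1,x_2)$. The family depends only on $k$. Each of the at least $m-2$ remaining cut points $z$ of the block gives a point of the fiber with $r_1,r_2$ of height at most $M$. For large $n$ we have $m-2>c_ZM$, so Lemma~\ref{lem:HP} provides a path.

Along this path, $(g_1(z(t)),g_2(z(t)))=(r_1(t)\cdot\delta,r_2(t)\cdot\delta)$ is a semialgebraic function of $t$. Its image has dimension at most one, and so lies in the zero set of a nonzero polynomial $P$. Since $z(t)$ is continuous and nonconstant, $P(g_1(z),g_2(z))=0$ on an interval.

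This identity persists under analytic continuation. One turn around $x_j$ adds $-2\pi\mathrm i(z-x_j)/\ln2$ to $g_j$ and leaves the other function unchanged. Hence $P$ vanishes on a product of two infinite subsets of $\mathbb C$. This forces $P=0$, a contradiction.
\end{proof}

\begin{remark}
The threshold of one bit cannot be lowered in our bounds on $N(p,R)$. For $n\ge3$, let $p=(a,t,\dots,t,a)$, where $t>0$ is a small rational and $a=(1-(n-2)t)/2$. In any aggregation with at least three segments, the first and last have mass $1/2+O(nt)$, and the others have total mass between $t$ and $nt$. Its entropy is therefore at least $1+h(t)-O(nt)$. This exceeds $1$ for small $t$, because $h(t)/t\to\infty$. Only $n$ aggregations have at most two segments, so $N(p,R)\le n$ for all $R\le1$.
\end{remark}

\begin{remark}
The worst case of \cite{BV} is in fact typical: $N(p)=2^{n-1}$ for almost every $p\in\cP_n^+$. To see this, fix two different partitions. The difference of their entropies is an analytic, translation-invariant function of the cut points $x_0<\dots<x_n$, homogeneous of degree one. It is not identically zero, since its mixed derivative in the two endpoints of a segment used by only one of the partitions is nonzero. So it vanishes only on a null subset of the simplex.
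\end{remark}

\section{Conclusions and Open Problems}
For budgets bounded away from one bit from above, the table of \cite{BV} is superpolynomial on all inputs with positive entries. For polynomially bounded denominators and $1+\varepsilon\le R\le\log n$, its best-case size is $2^{\Theta(\sqrt{nR}/\log n)}$, a rate attained by the uniform distribution.

Two gaps remain. For rational inputs of unrestricted precision, the minimum of $\log N(p)$ lies between $n^{1/3-o(1)}$ and $n^{1/2+o(1)}$. We conjecture that the exponent is $1/2$, which would follow from improving Lemma~\ref{lem:rank} to $d(X)\ge L^{1-o(1)}$. For real inputs, Theorem~\ref{th:real} gives no explicit rate, and we do not know whether $N(p)\ge2^{n^c}$ always holds for some $c>0$ and all large $n$.

\begin{thebibliography}{10}
\bibitem{BD} H.-J. Bandelt and A. W. M. Dress, ``A canonical decomposition theory for metrics on a finite set,'' \emph{Adv. Math.}, vol. 92, pp. 47--105, 1992.
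\bibitem{BV} R. Bruno and U. Vaccaro, ``Constrained maximum entropy contiguous aggregations,'' arXiv:2608.25533, 2026.
\bibitem{CV} F. Cicalese and U. Vaccaro, ``Maximum entropy interval aggregations,'' arXiv:1805.05375, 2018.
\bibitem{Deza} M. Deza, ``Une propri\'et\'e extr\'emale des plans projectifs finis dans une classe de codes \'equidistants,'' \emph{Discrete Math.}, vol. 6, pp. 343--352, 1973.
\bibitem{ECK} M. R. Ebrahimi, J. Chen, and A. Khisti, ``Minimum entropy coupling with bottleneck,'' in \emph{Proc. NeurIPS}, 2024, arXiv:2410.21666.
\bibitem{HP} P. Habegger and J. Pila, ``O-minimality and certain atypical intersections,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol. 49, pp. 813--858, 2016.
\bibitem{HR} G. H. Hardy and S. Ramanujan, ``Asymptotic formulae for the distribution of integers of various types,'' \emph{Proc. London Math. Soc.} (2), vol. 16, pp. 112--132, 1917.
\bibitem{MR} B. K. Moon and N. A. Rosenberg, ``Integer sequences for diversity statistics,'' \emph{J. Integer Seq.}, vol. 29, Article 26.1.5, 2026.
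\bibitem{Wilkie} A. J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' \emph{J. Amer. Math. Soc.}, vol. 9, pp. 1051--1094, 1996.
\end{thebibliography}

\end{document}
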